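# The Complexity of Adjustable Regret and Competitive Ratio Analysis in Online Resource Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The adjustable regret criterion turns maximin, competitive ratio and minimax regret analysis into one backward induction, whose depth is the whole horizon. This paper studies the complexity of that analysis for the sale of $d$ divisible resources with concave revenues and bounded marginal revenues. Money is scaled so that the stock is worth one unit at these bounds. For any horizon and any uncertainty set, requiring the scenario to be revealed in $J$ batches changes the optimal regret by $O(\sqrt{d/J})$. If the maximin reward is at least $1/\theta$, the relative change in the competitive ratio is $O(\sqrt{d\ln(2\theta)/J})$. The first rate is sharp, and so is the second for $d=1$.

For fixed $d$ and any polytope of price or demand paths with encoding length $N$, the optimal regret is computed within additive error $\epsilon$ in time $N^{2^{O(1/\epsilon^2)}}$. Near-optimal polynomial-time policies follow, and for fixed $\theta$ the competitive ratio is approximated as well. For one-way trading over a polytope, exact evaluation of the minimax regret or the competitive ratio is PSPACE-hard, and an error of order $1/\sqrt{\log N}$ is NP-hard to achieve. Under the exponential time hypothesis, the exponent therefore cannot be lowered to $2^{o(1/\epsilon^2)}$.

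**Keywords:** robust optimization; adjustable regret; competitive ratio analysis; one-way trading; revenue management; approximation schemes

## 1 Introduction

A multistage robust model consists of a set $\Omega$ of scenarios, revealed over time, and a criterion for comparing policies. The adjustable regret criterion (ARC) of [Lan21] compares the reward $r^\pi$ of a policy with a multiple of the hindsight optimum $r^*$:

$$D(\beta)=\min_\pi\ \sup_{\omega\in\Omega}\ \{\beta r^*(\omega)-r^\pi(\omega)\}.$$

The values $\beta=0$ and $\beta=1$ give the maximin and minimax regret criteria, and the root of $D$ is the competitive ratio. In [Lan21] this is proposed as a general method of competitive analysis: find $D$ by backward induction, then solve $D(\beta)=0$. The method is carried out there for one-way trading with prices in a box $[m,M]^T$.

A box, however, ignores every relation between periods, which is itself a source of conservatism. Budgets of uncertainty, limits on price changes and forecasts lead to general polytopes. The state of the induction is then the entire history, and the number of alternating steps is the horizon $T$. Earlier work meets this difficulty through (i) special uncertainty sets, (ii) restricted policies or few stages, or (iii) probability distributions.

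Group (i) contains the solutions of one-way trading for a box [EYFKT01, WWLZ16] and for bounded daily returns under static policies [CKLW01]. It also contains the solutions of single-leg revenue management with demand bounds [LGBK08], or with a convex set for the total demands of two fare classes [GJZ23]. Each rests on a description of the worst scenarios of its own set.

In group (ii), booking limits are optimized in [PR10], and two-stage regret problems are reformulated in [PD22]. For fractional matching with arrivals in $J$ batches, [FN22] obtains the optimal ratio $1-(1-1/J)^J$. That is the closest precedent for the batching studied here. It concerns the worst case over all graphs rather than a given uncertainty set.

In group (iii), [KMPS26] derives competitive guarantees from arbitrary correlated priors by the minimax theorem, without providing efficient algorithms. When a distribution is known and can be simulated, [CG18] and [CCG25] avoid exponential dependence on the horizon for optimal stopping and for packing. These are the closest computational results, but they do not optimize against an unknown scenario. No approximation scheme appears to have been published for fully adaptive regret or competitive ratio analysis over an arbitrary polytope, even for one-way trading.

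This paper makes three contributions, all for divisible resources under the assumptions and units of Section 2.

First, the depth of the induction need not grow with the horizon. A game with $J$ batches determines $D(\beta)$ within $O(\sqrt{d/J})$. When the maximin reward is at least $1/\theta$, it determines the competitive ratio within relative error $O(\sqrt{d\ln(2\theta)/J})$ (Theorem 3.4). The box has error $O(1/J)$, but this is not typical. The first rate is sharp for every fixed $\beta\in(0,1]$, and the second is sharp for $d=1$ (Theorem 4.2).

Second, for a fixed number of resources and any polytope of prices or demands, the analysis can be automated. There are polynomial-time approximation schemes for $D(\beta)$, for the competitive ratio when $\theta$ is fixed, and for the corresponding policies (Theorems 3.6 and 3.7). They cover one-way trading and network revenue management.

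Third, the limits of such automation are found. For one-way trading over a polytope, $D(0)$ is a linear program. In contrast, the competitive ratio and $D(\beta)$ for each fixed $\beta\in(0,1]$ are PSPACE-hard to evaluate exactly, and NP-hard to evaluate within a small multiple of $1/\sqrt{\log N}$ (Theorems 4.3 and 4.4). The latter result matches the doubly exponential dependence on $1/\epsilon^2$ in the scheme for $D(\beta)$.

Several tools are borrowed. Martingale bid prices appear in [AA09], and batching is an information relaxation in the spirit of [BSS10]. Replacing a price process by a nearby martingale built from significant moves is familiar from markets with transaction costs [GRS08]. The lower bounds use martingales that rise or crash, as in [HK83], a sequential betting rule in the spirit of [Cov65], and games against nature [Pap85].

Section 2 sets up the model. Section 3 proves the reduction to few stages and derives the algorithms. Section 4 gives the lower bounds through one-way trading, and Section 5 concludes.

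## 2 Formulation

Vectors are compared componentwise. The $\ell_1$ norm is $|x|$, the Euclidean norm is $\|x\|$, and $q^+,q^-\ge0$ are the positive and negative parts of $q$. A scalar added to a vector is added to every coordinate.

Let $\Omega$ be any nonempty set of scenarios $\omega=(\omega_1,\dots,\omega_T)$. A *history* $h$ is a prefix of a scenario, and $h\preceq g$ means that $g$ extends $h$. A *child* of $h$ extends it by one period. A seller owns a stock $c\in\mathbb R^d_{>0}$. In each period the seller sees the current history $h$, uses an amount $x\ge0$ of the remaining stock, and earns $f_h(x)$. Every $f_h$ is concave, and

$$f_h(0)=0,\qquad 0\le f_h(y)-f_h(x)\le|y-x|\quad(0\le x\le y),\qquad |c|=1. \tag{1}$$

If the marginal revenue of resource $i$ lies in $[0,M_i]$, these bounds are obtained by a change of units in which $\sum_iM_ic_i$ becomes one unit of money. In particular $0\le r^*\le1$. By concavity, averaging a randomized policy gives a deterministic one that is at least as good.

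Two special cases are used for computation.

* In the *price model*, $\omega_t=p_t\in[0,1]^d$ and $f_h(x)=p_t\cdot x$. The case $d=1$ is one-way trading.
* In the *demand model*, product $j$ has fare $r_j\ge0$ and uses a nonzero resource vector $a_j\ge0$. The observation $\omega_t=\xi_t\ge0$ is a vector of demands, and $f_h(x)=\max\{\sum_jr_jy_j:\sum_ja_jy_j\le x,\ 0\le y\le\xi_t\}$. Units are chosen so that $r_j\le a_{ji}$ whenever $a_{ji}>0$, which gives (1).

An instance of either model is *polyhedral* if its data are rational and $\Omega$ is a polytope given by linear inequalities. Its encoding length is denoted by $N$, with $N\ge\max(T,2)$.

Let $W(h,q)$ be the best regret guarantee after the sale at $h$, with stock $q\in[0,c]$ left and past revenue ignored. The backward induction of [Lan21] reads

$$W(\omega,q)=\beta r^*(\omega),\qquad W(h,q)=\sup_{g\text{ child of }h}\ \min_{0\le x\le q}\{W(g,q-x)-f_g(x)\}, \tag{2}$$

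and $D(\beta)=W(\emptyset,c)$.

In the *$J$-batch game*, the adversary reveals the scenario in at most $J$ consecutive pieces, with lengths of its choice. The seller sees a whole piece before making any decision in it. Let

$$F_{h,g}(x)=\max\Big\{\sum_{h\prec e\preceq g}f_e(x_e):\ x_e\ge0,\ \sum_ex_e\le x\Big\}.$$

This function is concave and satisfies the bounds on $f_h$ in (1). The values of the batch game are

$$\begin{aligned}W_1(h,q)&=\sup_{\omega\succeq h}\{\beta r^*(\omega)-F_{h,\omega}(q)\},\\ W_{j+1}(h,q)&=\sup_{g\succeq h}\ \min_{0\le x\le q}\{W_j(g,q-x)-F_{h,g}(x)\},\end{aligned} \tag{3}$$

and $D_J(\beta)=W_J(\emptyset,c)$. For one-way trading in a box with $J\le T$, this is the formula of [Lan21] with $T$ replaced by $J$.

By induction, all these value functions are convex, nonincreasing and 1-Lipschitz in $q$ for the $\ell_1$ norm. Iterating (2) from $h$ to $g$ shows that $W_1\le W_2\le\dots\le W$. Since $W(h,q)\le\sup_{\omega\succeq h}\beta r^*(\omega)$, the gap

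$$E_j=\sup_{h,q}\{W(h,q)-W_j(h,q)\}$$

lies in $[0,1]$.

Whenever competitive ratios are discussed, $\theta\ge1$ is a given number with $D(0)\le-1/\theta$. For one-way trading with prices in $[m,M]$ and $m>0$, one may take $\theta=M/m$. Then $r^*\ge1/\theta$, so the slopes of $D$ and $D_J$ lie in $[1/\theta,1]$. Their unique roots $\beta^*$ and $\beta_J$ are the competitive ratios of the two games, and

$$1/\theta\le\beta^*\le\beta_J\le1.$$

## 3 Properties

The analysis uses bid prices. Fix any vector $\bar x\ge c$, and for $v\ge0$ put

$$f_h^*(v)=\max_{0\le x\le\bar x}\{f_h(x)-v\cdot x\},\qquad S_{h,g}(v)=\sum_{h\prec e\preceq g}f_e^*(v).$$

These functions are bounded, nonnegative and nonincreasing, and

$$F_{h,g}(x)\le S_{h,g}(v)+v\cdot x\qquad(0\le x\le c). \tag{4}$$

A *split* of $v$ is a finitely supported random vector $V\ge0$ with mean $v$. Let $B=[0,2]^d$. For a bounded function $a$ on $B$, let $\bar a(v)$ be the supremum of $\mathbb E\,a(V)$ over splits of $v$ with values in $B$. The function $\bar a$ is concave. Say that $a$ *covers* a continuous function $G$ on $[0,c]$ if

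$$G(q^+)+2|q^-|\le\sup_{v\in B}\{a(v)-v\cdot q\}\qquad\text{for all }q\le c.$$

A negative stock is thus allowed at a penalty. Every constant covers itself.

**Lemma 3.1** (Covering)**.** *Let $1\le\lambda\le2$ and $h\preceq g$. If $a$ covers $G$, then $v\mapsto\bar a(v)-\lambda S_{h,g}(v/\lambda)$ covers $q\mapsto\min_{0\le x\le q}\{G(q-x)-\lambda F_{h,g}(x)\}$.*

*Proof.* Fix $q\le c$. For $x_e\in[0,\bar x]$, $h\prec e\preceq g$, write $X=\sum_ex_e$. The function $\bar a(v)-v\cdot(q-X)-\lambda\sum_ef_e(x_e)$ is concave in $v$, and is convex and continuous in $(x_e)$ on a compact convex set. The minimax theorem [Fan53] therefore gives $(x_e)$ with

$$\sup_v\{\bar a(v)-v\cdot(q-X)\}-\lambda\sum_ef_e(x_e)=\sup_v\{\bar a(v)-\lambda S_{h,g}(v/\lambda)-v\cdot q\}.$$

Let $x=\min(X,q^+)$. Then $(q-X)^+=q^+-x$ and $|(q-X)^-|=|q^-|+|X-x|$. Also $F_{h,g}(x)\ge\sum_ef_e(x_e)-|X-x|$. Hence

$$G(q^+-x)-\lambda F_{h,g}(x)+2|q^-|\le G((q-X)^+)+2|(q-X)^-|-\lambda\sum_ef_e(x_e).$$

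Since $a$ covers $G$, the right side is at most the left side of the preceding equality. □

Lower bounds come from plans for the adversary. A *plan at $(h,v)$* is a finite tree, defined recursively. It chooses a history $g\succeq h$. It may stop if $g$ is a complete scenario. Otherwise it chooses a split $V$ of $v$, and a plan at $(g,V)$ for every value of $V$.

Running a plan produces a random number $\nu$ of segments $h=g_0\preceq\dots\preceq g_\nu=\omega$, with bids $V_1=v,\dots,V_\nu$ forming a martingale. The *worth* of the plan is

$$w=\mathbb E\Big[\beta r^*(\omega)-\sum_{i=1}^\nu S_{g_{i-1},g_i}(V_i)\Big].$$

**Lemma 3.2** (Plans)**.** *Consider a plan at $(h,v)$ of worth $w$, and let $q\in[0,c]$.*

*(i) If $\nu\le j$ always, then $W_j(h,q)\ge w-v\cdot q$.*

*(ii) For all $n\ge0$ and $j\ge1$, $\ W_{n+j}(h,q)\ge w-v\cdot q-\mathbb P(\nu>n)E_j$.*

*Proof.* For a plan that stops after one segment, both claims follow from (3) and (4). Otherwise let $g,V$ be its first choices, and let $w_V$ be the worth of the continuation. If $W_k(g,z)\ge w_V-V\cdot z-e_V$ for all $z$ and all values of $V$, then for every $0\le x\le q$,

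$$W_k(g,q-x)-F_{h,g}(x)\ge\mathbb E[w_V-V\cdot(q-x)-e_V]-S_{h,g}(v)-v\cdot x=w-v\cdot q-\mathbb E\,e_V.$$

With $e_V=0$, this proves (i) by induction. In particular $W(h,q)\ge w-v\cdot q$ for every plan, which gives (ii) for $n=0$. Induction on $n$, with $e_V=\mathbb P(\nu>n\mid V)E_j$, completes the proof. □

### 3.1 Stage Reduction

A plan may split its bid in every period. The aim is to allow only splits of substantial size, because a bounded martingale cannot make many of them. Fix $\alpha\in(0,1]$ and $\epsilon\in(0,1/4]$.

**Definition 3.1** (Wide Split)**.** *A split $V$ of $v$ is wide if it takes values in $B$ and, for some coordinate $i$,*

$$\mathbb E\sqrt{(V_i+\alpha)/(v_i+\alpha)}\le1-\epsilon^2/16.$$

The next lemma shows that a function which is concave across wide splits has a concave envelope that uses only small downward moves.

**Lemma 3.3** (Locality)**.** *Suppose that $a:B\to\mathbb R$ satisfies $a(\mathbb EY)\ge\mathbb E\,a(Y)$ for every wide split $Y$. Then for every split $V$ of $v$ in $B$ there is a split $V'$ of $v$ in $B$ with*

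$$\mathbb E\,a(V')\ge\mathbb E\,a(V),\qquad V'+2\epsilon\alpha\ge(1-2\epsilon)v.$$

*Proof.* Put $a_0=\mathbb E\,a(V)$. For a value $s$ of $V$, let $\Delta_s=\max_i(v_i-s_i)/(v_i+\alpha)$. Set $t_s=1$ if $\Delta_s\le2\epsilon$, and $t_s=\epsilon/\Delta_s<1/2$ otherwise. The point $z_s=v+t_s(s-v)$ satisfies $z_s+\alpha\ge(1-2\epsilon)(v+\alpha)$. It is claimed that

$$a(z_s)-a_0\ge t_s(a(s)-a_0). \tag{5}$$

This is trivial if $t_s=1$. Otherwise let $Y$ equal $s$ with probability $t_s$, and an independent copy of $V$ with probability $1-t_s$. Then $Y$ is a split of $z_s$, and (5) follows if it is wide.

Let $i$ attain $\Delta_s$. Let $R$ equal $(s_i+\alpha)/(z_{s,i}+\alpha)$ with probability $t_s$, and $(v_i+\alpha)/(z_{s,i}+\alpha)=1/(1-\epsilon)$ otherwise. Then $\mathbb ER=1$, and Jensen's inequality gives

$$\mathbb E\sqrt{\frac{Y_i+\alpha}{z_{s,i}+\alpha}}\le\mathbb E\sqrt R=1-\tfrac12\mathbb E(\sqrt R-1)^2\le1-\tfrac14\big((1-\epsilon)^{-1/2}-1\big)^2\le1-\frac{\epsilon^2}{16}.$$

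So $Y$ is wide. Finally, let $V'$ give to $z_s$ a probability proportional to $\mathbb P(V=s)/t_s$. Its mean is $v$, and (5) gives $\mathbb E\,a(V')\ge a_0$. □

**Theorem 3.4** (Stage Reduction)**.** *For every instance satisfying (1), every $\beta\ge0$ and every $J\ge1$,*

$$0\le D(\beta)-D_J(\beta)\le E_J\le100\sqrt{d/J}. \tag{6}$$

*If $D(0)\le-1/\theta$, then also*

$$\Big(1-130\sqrt{d\ln(2\theta)/J}\Big)\beta_J\le\beta^*\le\beta_J. \tag{7}$$

*Proof.* Put $\lambda=1/(1-2\epsilon)$ and $\sigma=2\epsilon\alpha$. For $v\in B$, consider the plans at $(h,v)$ whose splits are all wide, and raise every bid in them by $\sigma$. Let $A(h,v)$ be the supremum of the resulting worths. Then $A$ is bounded, $A(\omega,\cdot)=\beta r^*(\omega)$, and

$$A(h,v)\ge A(g,v)-f_g^*(v+\sigma)\qquad\text{for every child }g\text{ of }h, \tag{8}$$

because a first segment can be extended backwards. A plan may also begin with an empty segment and a wide split, so Lemma 3.3 applies to each $A(g,\cdot)$.

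*Step 1: $A$ bounds the full game from above.* Let $W^\lambda$ be defined by (2) with every $f_g$ multiplied by $\lambda$ and the benchmark unchanged. It is shown by backward induction that $A(h,\cdot)$ covers $W^\lambda(h,\cdot)$. This holds at complete scenarios.

Let $g$ be a child of $h$. Given a split $V$ of $v$ in $B$, take $V'$ from Lemma 3.3. Since $V'+\sigma\ge v/\lambda$, one has $\lambda f_g^*(v/\lambda)\ge f_g^*(V'+\sigma)$. By (8),

$$\begin{aligned}\mathbb E A(g,V)-\lambda f_g^*(v/\lambda)-v\cdot q&\le\mathbb E\big[A(g,V')-f_g^*(V'+\sigma)-V'\cdot q\big]\\&\le\sup_{z\in B}\{A(h,z)-z\cdot q\}.\end{aligned}$$

Take the supremum over $V$ and $v$, apply Lemma 3.1, and then take the supremum over $g$. This completes the induction.

*Step 2: wide splits are few.* Let $\Psi(v)=\prod_i(v_i+\alpha)^{1/(2d)}$, which lies in $[\sqrt\alpha,\sqrt3]$ on $B$. For a wide split, the inequality of arithmetic and geometric means gives

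$$\frac{\mathbb E\Psi(V)}{\Psi(v)}\le\frac1d\sum_i\mathbb E\sqrt{\frac{V_i+\alpha}{v_i+\alpha}}\le1-\frac{\epsilon^2}{16d}.$$

The event $\nu>n$ requires $n$ splits, so

$$\sqrt\alpha\,\mathbb P(\nu>n)\le\mathbb E[\Psi(V_{n+1});\nu>n]\le\sqrt3\,e^{-n\epsilon^2/(16d)}.$$

Step 1, together with Lemma 3.2(ii) for the plans with raised bids, now gives for all $h$ and $q\in[0,c]$

$$W^\lambda(h,q)\le W_{n+j}(h,q)+2\epsilon\alpha+\sqrt{3/\alpha}\;e^{-n\epsilon^2/(16d)}E_j. \tag{9}$$

*Step 3: the additive bound.* Total revenue is at most one, so $W\le W^\lambda+\lambda-1\le W^\lambda+4\epsilon$. With $\alpha=1$ and $\epsilon=\sqrt{32d/n}$, inequality (9) yields

$$E_{n+j}\le34\sqrt{d/n}+E_j/4.$$

If this $\epsilon$ exceeds $1/4$, the same bound holds because $E_{n+j}\le1$. For $J\ge2$ take $n=\lfloor J/2\rfloor\ge J/3$ and $j=\lceil J/2\rceil$. As $E_1\le1$ and $34\sqrt3+25\sqrt2<100$, (6) follows by induction.

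*Step 4: the relative bound.* Take $\beta=\beta_J$, $\alpha=\theta^{-2}$ and $\epsilon=9\sqrt{d\ln(3/\alpha)/J}$. Since $10\epsilon\le130\sqrt{d\ln(2\theta)/J}$, it may be assumed that $\epsilon\le1/10$. With $n$ and $j$ as in Step 3, the last term of (9) is at most $(\alpha/3)\cdot100\sqrt{2d/J}\le6\epsilon\alpha$. As $D_J(\beta_J)=0$, some policy satisfies

$$\beta_Jr^*-\lambda r^\pi\le8\epsilon\alpha\le8\epsilon\beta_Jr^*$$

in every scenario. Therefore $\beta^*\ge(1-2\epsilon)(1-8\epsilon)\beta_J\ge(1-10\epsilon)\beta_J$. □

### 3.2 Approximation Scheme

The batch game still ranges over histories of high dimension. For a polytope, those histories can be found by linear programming once the shape of a plan has been guessed.

**Proposition 3.5** (Evaluation)**.** *Given a polyhedral instance, rational $\beta,h,q$ and $\eta\in(0,1)$, a number in $[W_J(h,q)-\eta,\ W(h,q)]$ can be computed in time $(N(1+\beta)/\eta)^{(d+1)^{O(J)}}$. Here $N$ includes the encoding of $\beta,h,q$.*

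*Proof.* Define

$$A_1(h,v)=\sup_{\omega\succeq h}\{\beta r^*(\omega)-S_{h,\omega}(v)\},\qquad A_{j+1}(h,v)=\sup_{g\succeq h}\{\bar A_j(g,v)-S_{h,g}(v)\}.$$

By Lemma 3.1, $A_j(h,\cdot)$ covers $W_j(h,\cdot)$. Splits with $d+1$ values suffice in $\bar A_j$, because choosing probabilities on a given finite support is a linear program with $d+1$ equality constraints. With Lemma 3.2(i), it follows that $W_J(h,q)$ is the supremum of $w-v\cdot q$ over plans with bids in $B$ on the complete $(d+1)$-ary tree with $J$ levels. Shorter plans are padded with empty segments and branches of probability zero. The tree has $k=(d+1)^{J-1}$ leaves.

In the price model take $\bar x=c$. Then $f_h^*(v)=c\cdot(p_t-v)^+$, and $r^*$ is a maximum of $T^d$ linear pieces. In the demand model take $\bar x\ge c$ large enough to serve all demand. Then $f_h^*(v)=\sum_j\xi_{tj}(r_j-a_j\cdot v)^+$, and $r^*$ is a single concave piece, given by a linear program.

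Let $L=\lceil(k\beta+k+1)/\eta\rceil$. A *guess* assigns the following data.

* Each node receives a bid in $\{0,1/L,\dots,2\}^d$ and the last period of its segment. Along each branch the segments partition the periods after $h$.
* Each leaf $\ell$ receives a weight $\mu'_\ell\in\{0,1/L,\dots,1\}$ and a piece $b_\ell$ of $r^*$.

Write $v'_{\ell t}$ for the bid in period $t$ on branch $\ell$. For each guess, maximize

$$\sum_\ell\mu'_\ell\Big[\beta b_\ell(\omega^\ell)-\sum_{t\text{ after }h}f^*_{(\omega^\ell_1,\dots,\omega^\ell_t)}(v'_{\ell t})\Big] \tag{10}$$

over scenarios $\omega^\ell\in\Omega$ that extend $h$ and agree on the segments shared by their branches. This is a linear program. A second linear program computes the exact value $W'$ of the problem at $(h,q)$ with uncertainty set $\{\omega^\ell\}_\ell$. Clearly $W'\le W(h,q)$. The algorithm returns the largest $W'$. There are $(2TL)^{O(dk)}$ guesses, which gives the stated time.

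For the lower bound, take a plan of worth $w$ with leaf probabilities $\mu_\ell$, bids $v_{\ell t}$ and initial bid $v$. Consider the guess that copies its periods and the active pieces of $r^*$, rounds its bids up, and rounds its probabilities down. The plan's own scenarios show that the maximum in (10) is at least $w-k\beta/L$.

Take any policy for the maximizing scenarios, with decisions $x_{\ell t}$ and regrets $R_\ell\ge-1$. Its decisions in a segment are the same on all branches through that segment. By the martingale property, each $v_{\ell t}$ may be replaced by the leaf bid in $\sum_\ell\mu_\ell\sum_tv_{\ell t}\cdot x_{\ell t}$, so this sum is at most $v\cdot q$. Hence $\sum_\ell\mu'_\ell\sum_tv'_{\ell t}\cdot x_{\ell t}\le v\cdot q+1/L$. Using $b_\ell\le r^*$ and the definition of $f^*$,

$$\max_\ell R_\ell\ge\sum_\ell\mu'_\ell R_\ell-\frac kL\ge w-v\cdot q-\frac{k\beta+k+1}{L}.$$

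Thus the output is at least $w-v\cdot q-\eta$ for every such plan. □

**Theorem 3.6** (Approximation Scheme)**.** *Fix $d$, and consider polyhedral instances of the price or demand model with any horizon. Let $\epsilon\in(0,1)$.*

*(i) For rational $\beta$ in a fixed bounded range, $D(\beta)$ and any $W(h,q)$ can be computed within additive error $\epsilon$ in time $N^{2^{O(1/\epsilon^2)}}$.*

*(ii) If $D(0)\le-1/\theta$, then $\beta^*$ can be computed within a factor $1\pm\epsilon$ in time $N^{(2\theta)^{O(1/\epsilon^2)}}$.*

*Proof.* For (i), combine (6) and Proposition 3.5 with $J=\lceil d(200/\epsilon)^2\rceil$ and $\eta=\epsilon/2$.

For (ii), use (7) to choose $J=O(\ln(2\theta)/\epsilon^2)$ with $\beta_J\le(1+\epsilon/2)\beta^*$. Run Proposition 3.5 with $\eta=\epsilon/(2\theta^2)$ on a grid of mesh at most $\epsilon/\theta$ in $[0,1]$. Let $\hat\beta$ be the largest grid point with nonpositive output. Every grid point below $\beta^*$ has nonpositive output, so $\hat\beta\ge\beta^*-\epsilon/\theta\ge(1-\epsilon)\beta^*$. Also $D_J(\hat\beta)\le\eta$, so $\hat\beta\le\beta_J+\theta\eta\le(1+\epsilon)\beta^*$. □

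### 3.3 Policies

Inserting approximate values into (2) could lose the approximation error in every period. The following policy smooths the value function and lowers its bid prices slightly. Its loss in a period is then proportional to the amount sold in that period.

**Theorem 3.7** (Policy)**.** *Fix $d$, $\epsilon\in(0,1)$ and a bounded range for the rational parameter $\beta$. For every polyhedral instance, there is a policy with regret at most $D(\beta)+\epsilon$ in every scenario, whose decisions are computed in time polynomial in the encoding of the instance and the observed history. For fixed $\theta$, a competitive ratio of $(1-\epsilon)\beta^*$ is also attainable in polynomial time.*

*Proof.* Put $\sigma=\epsilon/8$, $\gamma=\epsilon/(8d)$ and $\eta=\gamma\sigma^2/2$. For $q\in\mathbb R^d$ define the Moreau envelope

$$U(h,q)=\min_{z\in[0,c]}\{W(h,z)+\|q-z\|^2/(2\gamma)\}.$$

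It is convex and differentiable, with gradient $(q-z)/\gamma$ at the minimizer $z$. Applying (2) at that minimizer shows that, for every child $g$ of $h$,

$$\min_{x'\in[0,c]}\{U(g,q-x')-f_g(x')\}\le U(h,q). \tag{11}$$

On observing $g$, evaluate $W(g,\cdot)$ within $\eta/2$ on a grid in $[0,c]$ whose cells have $\ell_1$ diameter at most $\eta/2$. The lower convex hull $\tilde W$ of these values is within $\eta$ of $W(g,\cdot)$. Let $\tilde U$ be its envelope. If $z$ and $\tilde z$ are the two minimizers at the same point, adding their strong convexity inequalities gives $\|z-\tilde z\|^2/\gamma\le2\eta$. The gradients of $U(g,\cdot)$ and $\tilde U$ therefore differ by at most $\sigma$.

The policy keeps a notional stock $q$, initially $c$, which may become negative. It computes

$$x\in\operatorname*{argmin}_{x\in[0,c]}\{\tilde U(q-x)-f_g(x)-\sigma|x|\},$$

actually uses $\min(x,q^+)$, and replaces $q$ by $q-x$. This is a convex quadratic program.

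Put $u=-\nabla U(g,q-x)$ and $\tilde u=-\nabla\tilde U(q-x)$. For $x'\in[0,c]$, optimality gives $f_g(x')-f_g(x)\le(\tilde u-\sigma)\cdot(x'-x)$. Convexity gives $U(g,q-x')\ge U(g,q-x)+u\cdot(x'-x)$. Every coordinate of $u-\tilde u+\sigma$ lies in $[0,2\sigma]$, so $(u-\tilde u+\sigma)\cdot(x'-x)\ge-2\sigma|x|$. With (11),

$$U(g,q-x)-f_g(x)\le U(h,q)+2\sigma|x|. \tag{12}$$

Sum (12) over the periods, and let $q_T$ be the final notional stock. Here $U(\emptyset,c)\le D(\beta)$, the amounts $|x|$ total at most $1+|q_T^-|$, and

$$U(\omega,q_T)=\beta r^*(\omega)+\|q_T^-\|^2/(2\gamma)\ge\beta r^*(\omega)+2|q_T^-|-2\gamma d.$$

Actual revenue falls short of notional revenue by at most $|q_T^-|$. The regret is therefore at most $D(\beta)+2\gamma d+2\sigma=D(\beta)+\epsilon/2$.

To control encoding lengths, round each $x$ down to a grid of mesh $1/\mathrm{poly}(T/\epsilon)$. The terms of (12) are $O(T/\gamma)$-Lipschitz on the relevant range, so the total additional loss can be kept below $\epsilon/2$.

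For the competitive ratio, use $\beta=(1-\epsilon)\hat\beta\le\beta^*$ and accuracy $\epsilon/\theta^2\le\epsilon\beta^*r^*$. The resulting ratio is at least $(1-3\epsilon)\beta^*$, and $\epsilon$ can be rescaled. □

## 4 One-way Trading

For one-way trading over a polytope, the minimax theorem shows that a sales schedule fixed in advance guarantees $\min_{p\in\Omega}\max_tp_t$. No policy guarantees more, so $D(0)$ is a linear program. This section shows how much changes when $\beta$ becomes positive.

### 4.1 Problem Formulation

It is convenient to let prices start at 1 and to restore the units of (1) afterwards. Say that a stock $Q$ *suffices* for a policy if the policy sells at most $Q$ and earns at least $\max_tp_t$ on every path. Dividing its sales by $Q$ gives the ratio $1/Q$ with unit stock.

**Lemma 4.1** (Stock and Regret)**.** *Suppose that every path has $p_1=1$, and let $\beta\in(0,1]$.*

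*(i) If $Q$ suffices for a policy whose first sale is at least $Q-1$, then $D(\beta)\le\beta Q-1$.*

*(ii) Suppose that a finitely supported distribution on $\Omega$ has $\mathbb E\max_tp_t\ge Q$ and admits a martingale $V_t\ge p_t$ with $V_1=1$. Then $D(\beta)\ge\beta Q-1$.*

*Proof.* For (i), multiply all sales by $\beta$ and add $1-\beta Q$ to the first sale, which stays nonnegative. For (ii), every policy with unit stock has $\mathbb E\sum_tp_tx_t\le\mathbb E[V_T\sum_tx_t]\le1$. □

The next two theorems use one building block. Fix $\rho=10^{-3}$ and positive integers $n,b$, and put $\delta=\rho/b$ and $\tau=1/(10n)$. For $\ell\in\{-1,1\}^n$, let $w_0=1$ and $w_t=w_{t-1}+\delta\ell_t$, except that the walk stays constant once it reaches $1\pm\rho$. Let $\chi$ indicate that it reaches this boundary, and let $\hat w=\max_tw_t$. Define $y$ and $H$, as functions of the walk, by

$$\hat w+yw_n=\frac43+\sum_{t=1}^n\Big(\frac35-(2t-1)\tau\Big)(w_t-w_{t-1})-\frac{\chi\delta}{5},\qquad H=\frac{\hat w}{1-y}. \tag{13}$$

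After the walk, the price either jumps to $H$ or crashes to zero.

A *bet* $a_t\in[-1,1]$ means holding $u_t=3/5-(2t-1-a_t)\tau$ units between the prices $w_{t-1}$ and $w_t$. For all bets, $3/5\ge u_1\ge\dots\ge u_n\ge2/5$, so no purchase is needed. With $u_{n+1}=0$,

$$\sum_tu_t(w_t-w_{t-1})=\sum_t(u_t-u_{t+1})(w_t-1). \tag{14}$$

The weights on the right are nonnegative and total less than one. It follows that $|y-1/3|<0.01$ and $1.4<H<1.6$.

Call cash plus stock valued at the current price the seller's *wealth*. A seller who starts with wealth $4/3$ and uses these holdings ends the walk with wealth

$$\hat w+yw_n+\Gamma,\qquad\text{where}\quad\Gamma=\tau\sum_ta_t(w_t-w_{t-1})+\frac{\chi\delta}{5}. \tag{15}$$

Cash $\hat w$ and stock $y$ earn exactly the highest price after either a crash or a jump. Thus $\Gamma$ is a surplus. If $\chi=1$, then $\Gamma\ge\delta/10$ for all bets.

In the *fair* version of the block, $\ell$ is uniform and the jump has conditional probability $w_n/H$. The price is then a martingale. Since $\mathbb E(w_n-1)^2\le n\delta^2$, one has $\mathbb E\chi\le n/b^2$. The expected highest price is

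$$\mathbb E\Big[\hat w+(H-\hat w)\frac{w_n}H\Big]=\mathbb E[\hat w+yw_n]\ge\frac43-\frac{\delta n}{5b^2}. \tag{16}$$

### 4.2 Sharpness

**Theorem 4.2** (Sharpness)**.** *There is an absolute constant $\kappa>0$ with the following properties.*

*(i) For all $J\ge d$, some instance of the price model with $d$ resources has $D(\beta)-D_J(\beta)\ge\kappa\beta\sqrt{d/J}$ for every $\beta\in(0,1]$.*

*(ii) For all $\theta\ge2$ and $J\ge\log_2\theta$, some instance of one-way trading with $D(0)\le-1/\theta$ has $\beta^*\le(1-\kappa\sqrt{(\ln\theta)/J})\beta_J$.*

*Proof.* Take $b=\lceil4\sqrt n\rceil$, so that (16) is at least $4/3-\delta/80$. In the batch game, bet the sign of $w_t-w_{t-1}$ when both prices lie in the same batch, and bet zero otherwise. If $J_i$ steps of block $i$ cross a batch boundary, its surplus satisfies

$$\Gamma_i\ge\tau\delta(n-J_i)\ge0,\qquad\text{where }\sum_iJ_i\le J. \tag{17}$$

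(i) Let $n=\lceil2J/d\rceil$. Give each resource unit stock and a block of its own. The blocks occur one after another, and a resource has price zero outside its block. Independent fair blocks give $D(\beta)\ge d[\beta(4/3-\delta/80)-1]$, as in Lemma 4.1(ii).

In the batch game, hold $\beta u_t$ during each walk and keep $\beta y$ for the jump. By (15), the regret on resource $i$ is $\beta(4/3-\Gamma_i)-1$ after either ending. By (17), $\sum_i\Gamma_i\ge d\delta/20$. Hence $D(\beta)-D_J(\beta)\ge3\beta d\delta/80$. Restoring the units divides this by $2d$, and $\delta$ is of order $\sqrt{d/J}$.

(ii) Let $L=\lfloor\log_2\theta\rfloor$ and $n=\lceil2J/L\rceil$. Chain $L$ blocks for one resource. After a block at scale $P$, the jump price $PH$ is the first price and the scale of the next block. A crash is permanent, and the last jump ends the path. All prices are at most $2^L\le\theta$, so selling everything at once verifies the condition on $D(0)$.

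Let $M_L$ be the expected highest price when all blocks are fair. Conditioning on the first block gives $M_L=\mathbb E[\hat w+yw_n]+M_{L-1}-1$, with $M_0=1$. Thus

$$1/\beta^*\ge1+L(1/3-\delta/80).$$

In the batch game, enter a block at scale $P$ by selling enough to raise the cash to $P(4/3-u_1)$. Sell $u_t-u_{t+1}$ at each step $1\le t<n$. At step $n$, sell enough to raise the cash to $P\hat w$, the highest price so far.

Let $y_i$ be the value of $y$ in block $i$, with $y_0=1$. The cash on entering block $i$ is $P(1-y_{i-1})$, so the first sale is nonnegative. By (15), the last sale is $u_n-y_i-\Gamma_i/w_n\ge0$, and the sales in the block total $1/3+y_{i-1}-y_i-\Gamma_i/w_n$. After the last jump, sell $y_L$.

This policy earns the highest price on every path. By (17), on a path that enters $k$ blocks it sells at most $1+k/3-\tau\delta(kn-J)/2$. This bound increases with $k$, so

$$1/\beta_J\le1+L(1/3-\delta/40).$$

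Therefore $\beta^*/\beta_J\le1-\delta/107$, and $\delta$ is of order $\sqrt{L/J}$. □

### 4.3 Hardness

The first reduction uses the following standard consequence of the PCP theorem. It is obtained by amplification along expander walks and the graph of accepting views [ALM+98, FGL+96, AFWZ95].

*There are a constant $\gamma\in(0,1)$ and a polynomial-time map from 3-CNF formulas $\varphi$ to graphs whose vertices are partitioned into $2^n$ nonempty groups, with $n=\Theta(\log|\varphi|)$. If $\varphi$ is satisfiable, some independent set meets every group. Otherwise every independent set meets at most $2^{(1-\gamma)n}$ groups.*

**Theorem 4.3** (Accuracy Barrier)**.** *Fix a rational $\beta\in(0,1]$. For some $\kappa>0$, it is NP-hard to compute $D(\beta)$ within $\kappa/\sqrt{\log N}$ for one-way trading over a polytope, even with $\theta=2$. The same holds for $\beta^*$. Under the exponential time hypothesis, neither can be computed within $\epsilon$ in time $N^{2^{o(1/\epsilon^2)}}$.*

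*Proof.* Index the groups by $\{-1,1\}^n$. Use the block with $b=\lceil\sqrt{8n/\gamma}\rceil$, and put $\Gamma_0=\gamma\delta/20$. For a vertex $i$, let $w^i,\hat w^i,y_i,H_i$ be the block data of its group. A price path is, in this order,

$$1,\quad(z_i/2)_i,\quad w_0,\dots,w_{n-1},\quad(\lambda_i/2)_i,\quad w_n,\quad(s_i)_i,$$

subject to

$$0\le\lambda_i\le z_i\le1,\quad\sum_i\lambda_i=1,\quad z_i+z_j\le1\ \text{ for edges }ij,\quad w_t=\sum_i\lambda_iw^i_t,\quad0\le s_i\le\lambda_iH_i.$$

This is a polytope of polynomial size, with prices in $[0,2]$.

*Satisfiable case.* Let $z$ indicate an independent set with one vertex in each group. Choose a uniform vertex $i$ of this set and put $\lambda_i=1$. Let $s_i=H_i$ with probability $w^i_n/H_i$, and $s_i=0$ otherwise. The conditional expectation of $\sum_js_j$, given the prices so far, is a martingale that starts at 1 and dominates the prices. By (16) and Lemma 4.1(ii),

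$$D(\beta)\ge\beta(4/3-\Gamma_0/2)-1.$$

*Unsatisfiable case.* It is shown that $Q=4/3-\Gamma_0$ suffices. Sell $Q-3/5$ in the first period. The next prices reveal the independent set $\{i:z_i>1/2\}$. Let $G\subseteq\{-1,1\}^n$ index the groups that it meets.

Let $\sigma_t$ be the sign of $w_t-w_{t-1}$, with zero counted as positive. Bet the average $a_t$ of $\ell_t$ over those $\ell\in G$ that begin with $\sigma_1,\dots,\sigma_{t-1}$, or zero if there are none. If $\sigma\in G$, the product $\prod_t(1+a_t\sigma_t)$ telescopes to $2^n/|G|$, so

$$\tau\delta\sum_ta_t\sigma_t\ge\tau\delta\gamma n\ln2\ge\Gamma_0. \tag{18}$$

At the price $w_n$, raise the cash to $\hat w=\max_tw_t$. By (14), the stock $y'$ that remains lies in $(0,2/5)$, so this is feasible. Sell it at the first later price above $\hat w$. If there is no such price, the seller has already earned the highest price.

Suppose that $s_i>\hat w$, and write $\lambda_i=1-\xi$. Then $\lambda_i>1/H_i>1/2$. So $i$ is unique, and its group $\ell$ belongs to $G$. If the walk $w^i$ does not reach the boundary, then $\sigma=\ell$, since that walk carries more than half the weight. By (18), the chosen bets have surplus at least $\Gamma_0$ along $w^i$. If it does reach the boundary, their surplus is at least $\delta/10\ge\Gamma_0$.

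In both cases, the chosen holdings would produce wealth at least $\hat w^i+y_iw^i_n$ along $w^i$. Now $|w_t-w_t^i|\le2\rho\xi$ for all $t$. By (14), the actual wealth, $\hat w$ and $w_n$ each differ from their values along $w^i$ by at most $2\rho\xi$. Hence $y'\ge y_i-6\rho\xi$. On the other hand,

$$\frac{\hat w}{s_i}\ge\frac{1-2\rho\xi}{1-\xi}\,(1-y_i)\ge1-y_i+\frac\xi4.$$

Thus $\hat w+y's_i\ge s_i$, and $Q$ suffices. Lemma 4.1(i) gives

$$D(\beta)\le\beta(4/3-\Gamma_0)-1.$$

The two bounds hold for all $\beta\in(0,1]$. They separate both $D(\beta)$ and its root by an amount of order $1/\sqrt n$, and $n=\Theta(\log N)$. An algorithm with running time $N^{2^{o(1/\epsilon^2)}}$ would therefore decide satisfiability in time $2^{|\varphi|^{o(1)}}$, which the exponential time hypothesis [IP01] excludes. □

At exponentially small error, the alternation in (2) can encode quantifiers.

**Theorem 4.4** (Exact Evaluation)**.** *Fix a rational $\beta\in(0,1]$. For one-way trading over a polytope, even with $\theta=2$, comparing $D(\beta)$ with a given rational number is PSPACE-hard. The same holds for $\beta^*$.*

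*Proof.* Deciding a formula $\exists u_1\forall u_2\cdots\forall u_K\,\varphi$ is PSPACE-complete [SM73]. Here $u_k\in\{-1,1\}$, $\varphi$ is in conjunctive normal form with no variable repeated in a clause, and $K$ is even and may be assumed large.

For $u\in[-1,1]^K$, give the literal $\pm u_k$ the value $(1\pm u_k)/2$. Let $\Phi(u)$ be the minimum of 1 and all clause sums. This function is concave, nonnegative and 1-Lipschitz for the $\ell_1$ norm, and it equals the truth value at vertices. For a partial assignment, let $\operatorname{val}$ be the best winning probability of the existential player against uniformly random universal moves. Then $\operatorname{val}(\emptyset)=1$ for a true formula, and $\operatorname{val}(\emptyset)\le1-2^{-K}$ for a false one.

*The polytope.* In this proof put $\eta=1/(8K+8)$, $\delta=4^{-K}$, $\zeta=\eta\delta/4$ and $\zeta'=(1-\eta)\zeta$. Let $\gamma_k=1-\eta$ for odd $k$ and $\gamma_k=1-2\eta$ for even $k$. Let $P_0=1$ and $P_k=P_{k-1}/\gamma_k$, so that $P_{K+1}\le4/3$.

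A path consists of the price 1, then $K$ rounds, then a final price $p$. Round $k$ has the prices $P_ks_k$ and $P_k(s_k+\delta u_k)$, followed for odd $k$ by $P_k(s_k-\delta u_k)$. The constraints are

$$1=s_0\ge s_1\ge\dots\ge s_K\ge0,\qquad|u_k|\le s_k,\qquad0\le p\le P_{K+1}(s_K+\zeta\Phi(u)).$$

They define a polytope of polynomial size in the prices.

*A policy.* Sell one unit in the first period. Keep the cash $C$ equal to the highest price so far at the end of every round and after the final price. In an odd round, make the required sale at the larger of the last two prices, which is known once the second price is seen. In an even round, sell $(1-C/(P_ks_k)-\mu_k)^+$ at the first price and the rest of the required amount at the second. Nothing is sold in a round with $s_k=0$. Here $\mu_k=\eta/2+a_k$, with

$$a_k=\frac{\zeta'}{2\delta}\big[\operatorname{val}(\sigma_1,\dots,\sigma_{k-1},1)-\operatorname{val}(\sigma_1,\dots,\sigma_{k-1},-1)\big],$$

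and $\sigma_j\in\{-1,1\}$ is the sign of $u_j$. Note that $|a_k|\le\eta/8$.

Put $Q_0=1+\sum_{k=1}^{K+1}(1-\gamma_k)\le5/4$. Round $k$ begins with cash at least $P_{k-1}s_{k-1}$, and its prices are within a factor $1\pm\delta$ of $P_ks_k$. Its sales are therefore at most

$$1-\gamma_k-\min\{\eta,(s_{k-1}-s_k)/2\}+O(\delta).$$

The final sale is at most $\eta+O(\delta)$. So total sales are at most $Q_0$ unless $1-s_K=O(K\delta)$.

In that remaining case every round sets a new record. Put $e_k=|u_k|$ for odd $k$, $e_k=u_k^+$ for even $k\ge2$, and $e_0=0$. The cash after round $k$ is $P_k(s_k+\delta e_k)$. Let $O^*$ hide polynomial factors in $K$. Up to $O^*(\delta^2)$, the sales are at most

$$\begin{array}{ll}1-\gamma_k+\gamma_k\delta(e_k-e_{k-1})&\text{in an odd round},\\1-\gamma_k-\gamma_k\delta e_{k-1}+\delta(e_k-\mu_ku_k)&\text{in an even round},\\1-\gamma_{K+1}+\gamma_{K+1}(\zeta\Phi(u)-\delta e_K)&\text{at the final price}.\end{array}$$

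The nonpositive terms $-\gamma_k(s_{k-1}-s_k)$ have been dropped. Total sales are thus at most

$$Q_0+\delta\eta\sum_{k\text{ odd}}|u_k|+\delta\sum_{k\text{ even}}\Big(\frac\eta2|u_k|-a_ku_k\Big)+\zeta'\Phi(u)+O^*(\delta^2). \tag{19}$$

Equality holds, up to $O^*(\delta^2)$, when all $s_k=1$ and $p$ is maximal.

Replacing $u$ by $\sigma$ does not decrease the main terms of (19). The absolute values gain at least $(\delta\eta/2)|u-\sigma|$, while the other terms lose at most $(3\zeta/2)|u-\sigma|$. Moreover, $\operatorname{val}$ does not increase at an odd move, and $\delta a_k\sigma_k$ is $\zeta'$ times its change at an even move. With $Q_1=Q_0+3K\eta\delta/4$, the stock

$$Q_1+\zeta'\operatorname{val}(\emptyset)+O^*(\delta^2) \tag{20}$$

therefore suffices.

*A lower bound for true formulas.* Choose the odd moves by a winning strategy and the even moves uniformly. Keep $s_k=1$ and $p$ maximal until a crash, after which all prices are zero. Let $V$ equal the price, except that throughout a surviving odd round it equals $P_k(1+\delta)$. Without a crash, $V$ rises on entering each round and at the final price. Crash probabilities at these moments can therefore be chosen to make $V$ a martingale.

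Use the policy above with all $a_k=0$. It earns $\max_tp_t$ and sells only when $p_t=V_t$. By (19), it sells $Q_1+\zeta'+O^*(\delta^2)$ on every surviving path. As $V_T=0$ after a crash and $\mathbb EV_T=1$,

$$\mathbb E\max_tp_t=\mathbb E\Big[V_T\sum_tx_t\Big]\ge Q_1+\zeta'-O^*(\delta^2). \tag{21}$$

For large $K$, the error terms are smaller than $\zeta'2^{-K-2}$. Put $\bar Q=Q_1+\zeta'(1-2^{-K-1})$. By (20), (21) and Lemma 4.1, the formula is true exactly when $D(\beta)>\beta\bar Q-1$, and exactly when $\beta^*<1/\bar Q$. □

## 5 Conclusion

For divisible resources with concave revenues and bounded marginal revenues, the induction behind adjustable regret can be cut to $O(d/\epsilon^2)$ stages at normalized error $\epsilon$, whatever the horizon and the uncertainty set. This number of stages is optimal in order. For fixed $d$ it makes regret analysis over polytopes a polynomial-time task at every fixed accuracy. The competitive ratio costs an additional factor $O(\ln(2\theta))$ in the number of stages, and for one resource that factor is necessary. This gives a quantitative form to the claim in [Lan21] that the two kinds of analysis have comparable complexity.

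The schemes are of theoretical rather than practical speed, and Theorem 4.3 shows that, under the exponential time hypothesis, this is unavoidable for general polytopes. Three questions remain. The joint dependence on $d$ and $\theta$ in (7) has not been shown to be sharp. The policy of Theorem 3.7 needs values with error of order $\epsilon^3$, so its running time is larger than that of the scheme for $D(\beta)$. Finally, it would be useful to identify broad classes of polytopes for which the running time is polynomial in $1/\epsilon$.
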